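# The Price of Early Refinement in Convex Quadratic Bicriteria Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

The adaptive algorithm of Heermann, Weyers, and Fliege adds scalarization weights during the interior-point iterations, aiming at a distance of at most $\delta$ between the images of neighboring iterates. We study how many weights it takes to keep this spacing in each of $K$ rounds. The efficient curve has unit length, and the spacing is required for weights in $[1/4,3/4]$. The iterates of a round are feasible, share nearly the same duality gap (about 1 or less), and have complementarity products bounded by a constant times their mean.

For one round, $\mathcal O(1/\delta)$ weights suffice. For every large $n$ we construct a problem with $n$ variables whose efficient set is a parabola traversed at constant speed, but on which short-step methods need $\Theta(\min\{n,\sqrt n\ln(1/\delta),K\}/\delta)$ weights once $\delta$ and the final gap are below absolute constants. No problem with constant speed is worse. For exact central points, we also bound the number of weights on each individual problem from above and below by entropies of its efficient curve.

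## 1 Introduction

A problem with two conflicting objective functions has a whole curve of efficient points. For convex problems, this curve can be approximated by minimizing weighted sums of the objectives. Evenly spaced weights need not give evenly spaced points [4], so the weights are usually chosen adaptively.

Fliege & Heseler [7] choose a new weight after the neighboring scalar problems have been solved. The algorithm EffTree of Heermann, Weyers & Fliege [9] refines *early*. It advances all scalar problems together, and in every round it inserts weights wherever the images of neighboring iterates are more than $\delta$ apart. This allows early warm-starts and gives an approximation before any scalar problem is solved. But a weight, once inserted, is carried to the end. The experiments in [9] show a gain over cold starts, while the analysis gives no bound on the number of weights. One would hope for $\mathcal O(1/\delta)$.

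We show that this hope fails, and by how much, for methods with feasible, synchronized iterates whose complementarity products are at most a constant times their mean. The lower bounds hold for every rule of placing the weights, even one that knows the problem in advance. With the normalizations of Section 2, the results are as follows.

1. For exact central points, $\mathcal O(\min\{K,n(1+H)\}/\delta)$ weights suffice. Here the entropy $H$ measures how unevenly the weights parametrize the efficient curve. Conversely, on *every* problem, order $(H'-3)/(\delta\ln 2n)$ weights are necessary as $\delta$ and the final gap tend to zero at a fixed rate of gap reduction. Here $H'$ is the entropy over the middle third of the weights.
2. For large $n$, there is a strictly convex problem that needs order $K/\delta$ weights, for short as well as long steps. This is as bad as choosing all weights anew in each round.
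3. Even if $H=0$, so that evenly spaced weights are ideal in the end, short steps can need order $\min\{n,\sqrt n\ln(1/\delta),K\}/\delta$ weights, for large $n$ and small $\delta$ and final gap. This order is sharp. Early refinement then computes more iterates than solving the problems of a uniform grid separately, by a factor of order $\min\{n,\sqrt n\ln(1/\delta)\}$.

These results do not cover the infeasible iterates of the implementation in [9], whose products are controlled only from below. Remark 1 explains why some such restriction is needed.

The closest earlier results are upper bounds on the cost of warm-starts, by Yıldırım & Wright [14] for one perturbed problem and by Fliege & Heseler [7], Fliege [6], and Bergou, Diouane & Kungurtsev [3] for multicriteria problems. Lower bounds such as [1, 11] count iterations along one central path. We know of no earlier bound on the number of weights that the intermediate iterates require. From the literature we borrow the maximal function arguments of Hardy & Littlewood [8] and Stein [10], the folding constructions of Ben-Tal & Nemirovski [2] and Yarotsky [13], and the idea of steering a central path by repeated constraints from Deza et al. [5].

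Section 2 fixes the model, and Section 3 collects estimates for central points. Sections 4, 5, and 6 prove the three bounds on the number of weights. Section 7 treats the total work and the rule of refining only once per round.

## 2 Early Refinement

### 2.1 The Problem

Let $G:=\{x\in\mathbb R^n\mid Ax=b,\ x\ge0\}$ and $f=(f_1,f_2)$, where $f_i(x)=\frac12x^TQ_ix+c_i^Tx$ with $Q_i$ positive semidefinite. Additive constants in the $f_i$ are immaterial. For a weight $\omega\in[0,1]$, put

$$h:=f_2-f_1,\qquad f_\omega:=\omega f_1+(1-\omega)f_2=f_2-\omega h .$$

Then

$$f=f_\omega\cdot(1,1)+h\cdot(\omega-1,\omega). \tag{1}$$

A point $(x,\lambda,s)$ is *strictly feasible* for $\omega$ if $Ax=b$, $A^T\lambda+s=\nabla f_\omega(x)$, and $(x,s)>0$. Such a point satisfies

$$\nabla f_\omega(x)^Td=s^Td\quad(d\in\ker A),\qquad f_\omega(x)-\min_G f_\omega\le x^Ts. \tag{2}$$

We work under three assumptions.

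1. Every $\omega\in[0,1]$ has a strictly feasible point.
2. The function $h$ has the same value $y_0(\omega)$ at all minimizers of $f_\omega$ on $G$, and $y_0$ is absolutely continuous.
3. We have $y_0(1)-y_0(0)=1$.

Assumption 2 holds if $Q_1$ and $Q_2$ are positive definite, since the minimizer is then Lipschitz in $\omega$. As $\omega$ grows, $f_1$ does not increase and $f_2$ does not decrease at the minimizer. Thus $y_0$ measures arc length on the efficient curve in the 1-norm, and Assumption 3 is a choice of scale.

For a *level* $\mu>0$, the *central point* is the unique strictly feasible point with $x_is_i=\mu$ for all $i$. Its primal part $x_\mu(\omega)$ is smooth in $(\omega,\mu)$. Define

$$\varphi_\mu(\omega):=f(x_\mu(\omega)),\qquad y_\mu(\omega):=h(x_\mu(\omega)).$$

For $\mu\ge0$, put $\rho_\mu:=y_\mu'$, extended by zero outside $[0,1]$, and $\nu_\mu(J):=\int_J\rho_\mu$. The *speed* $\rho_0$ is a probability density. With $\ln^+t:=\max\{\ln t,0\}$, its *entropy* on an interval $J$ is

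$$H(J):=\int_J\rho_0\ln^+\rho_0,\qquad H:=H([0,1]).$$

We have $H=0$ exactly if $\rho_0=1$ almost everywhere on $[0,1]$.

### 2.2 The Algorithm

Fix $\Gamma\ge1$. A strictly feasible point is *admissible* for the level $\mu$ if

$$x_is_i\le\Gamma\mu\quad(i=1,\dots,n),\qquad |x^Ts-n\mu|\le(\Gamma-1)\sqrt n\,\mu . \tag{3}$$

For $\Gamma=1$, only the central point is admissible. For $\Gamma=2$, all points with duality measure $\mu$ in the usual neighborhoods $\|XSe-\mu e\|_2\le\theta\mu$ and $\|XSe-\mu e\|_\infty\le\theta\mu$, $\theta<1$, are admissible. Here, as in [12], $X=\operatorname{diag}(x)$, $S=\operatorname{diag}(s)$, and $e=(1,\dots,1)^T$.

**Algorithm ER**

**(S0)** Choose $\delta\in\,]0,1/2]$, $\sigma\in\,]0,1[$, and $K\in\mathbb N$. Set $\mathcal W_0:=\emptyset$ and $k:=1$.

**(S1)** Set $\mu_k:=\sigma^{k-1}/n$. Choose a finite set $\mathcal W_k$ with $\mathcal W_{k-1}\subseteq\mathcal W_k\subset[0,1]$, $\min\mathcal W_k\le1/4$, and $\max\mathcal W_k\ge3/4$. For each of its weights, choose a point admissible for $\mu_k$. The choices must be such that the images under $f$ for neighboring weights have Euclidean distance at most $\delta$.

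**(S2)** If $k=K$, stop. Otherwise set $k:=k+1$ and go to (S1).

Let $N_\Gamma$ be the least value of $|\mathcal W_K|$ over all choices in (S1). Clearly, $N_\Gamma\le N_1$. We write $I:=[1/4,3/4]$ and call $\varepsilon:=n\mu_K$ the *final gap*. *Short steps* means $\sigma=1-1/(8\sqrt n)$. Demanding the spacing on all of $[0,1]$, or also in earlier rounds, can only increase the number of weights.

Our lower bounds use only one consequence of the distance condition: the points $x,x'$ of neighboring weights in $\mathcal W_k$ satisfy

$$|h(x)-h(x')|\le\sqrt2\,\delta. \tag{4}$$

This gives a *counting rule*. Suppose that, in some round, the values of $h$ at the smallest and the largest weight lie on opposite sides of an interval of length $a\ge5\delta$. Then at least $a/(\sqrt2\delta)-1\ge a/(2\delta)$ weights have their value in this interval.

We also use the familiar *covering rule*: a finite family of intervals has a subfamily with the same union that covers no point more than twice.

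**Remark 1** Lower bounds valid for every choice of iterates cannot follow from $x_is_i\ge\gamma x^Ts/n$ alone if $\gamma$ is small. Let $G$ be bounded, and combine an optimal primal-dual point and the central point of level $\bar\mu$ with coefficients $1-\gamma$ and $\gamma$. All products are at least $\gamma^2\bar\mu$. The gap is convex along feasible segments, so it is at most $\gamma n\bar\mu$. The combination therefore satisfies the one-sided condition, and any positive gap can be reached by varying $\bar\mu$. As $\gamma\to0$, its image tends uniformly to the efficient point. One set of $\mathcal O(1/\delta)$ weights then serves all rounds, at the price of knowing the solutions beforehand.

## 3 Central Points

We first compare nearly optimal points with efficient ones.

**Lemma 1** *Let $r>0$ and $[\omega-r,\omega+r]\subseteq[0,1]$. If $x\in G$ and $f_\omega(x)\le\min_Gf_\omega+\tau$, then*

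$$y_0(\omega-r)-\tau/r\le h(x)\le y_0(\omega+r)+\tau/r .$$

*In particular, this holds for $x=x_\mu(\omega)$ with $\tau=n\mu$.*

**Proof:** Let $x^+$ minimize $f_{\omega+r}=f_\omega-rh$. Then $r(h(x)-h(x^+))\le f_\omega(x)-f_\omega(x^+)\le\tau$. The other inequality is symmetric, and the last statement follows from (2). □

**Lemma 2** *For $\mu>0$ we have $\rho_\mu\ge0$ and*

$$\|\varphi_\mu'\|_2\le2\rho_\mu+n\mu. \tag{5}$$

*If $r>0$ and $[\omega-r,\omega+r]\subseteq[0,1]$, then*

$$2\sqrt{\mu\rho_\mu(\omega)}\le\nu_0([\omega-r,\omega+r])+6n\mu/r. \tag{6}$$

**Proof:** Write $x=x_\mu(\omega)$, $d=\partial x/\partial\omega\in\ker A$, and $\rho=\rho_\mu(\omega)$. Let $Q_\omega$ be the Hessian of $f_\omega$. The vector $\nabla f_\omega(x)-\mu X^{-1}e$ is orthogonal to $\ker A$. Differentiation gives

$$(Q_\omega+\mu X^{-2})d-\nabla h(x)\perp\ker A, \tag{7}$$

and hence $\rho=\nabla h(x)^Td=d^TQ_\omega d+\mu\|X^{-1}d\|_2^2\ge0$. Moreover,

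$$|\nabla f_\omega(x)^Td|=\mu|e^TX^{-1}d|\le\sqrt{n\mu\rho}.$$

By (1), $\|\varphi_\mu'\|_2\le\sqrt{2n\mu\rho}+\rho$, which implies (5).

For (6), we may assume $\rho>0$. Put $t=\sqrt{\mu/\rho}$. Then $\|tX^{-1}d\|_2\le1$, so $x\pm td\in G$, and

$$f_\omega(x\pm td)\le f_\omega(x)+\sqrt n\,\mu+\mu/2\le\min_Gf_\omega+3n\mu .$$

Since $h$ is quadratic, $h(x+td)-h(x-td)=2t\rho=2\sqrt{\mu\rho}$. Now apply Lemma 1 to both points. □

## 4 Bounds for a Given Problem

### 4.1 Sufficient Numbers of Weights

Let $M(\omega):=\sup_{r>0}\nu_0([\omega-r,\omega+r])/(2r)$ be the maximal function of $\rho_0$. The inequality of Hardy & Littlewood [8] (see also [10]) states that $\int_0^1M\le C(1+H)$ with an absolute constant $C$.

**Theorem 3** *There is an absolute constant $C$ such that*

$$N_1\le\frac C\delta\min\{K,\ n(1+H)\}.$$

*If $H=0$ and the steps are short, then also $N_1\le C\sqrt n\ln(1/\delta)/\delta$.*

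**Proof:** In each case we use the same subset of $I$, containing both endpoints, in all rounds.

For $n\mu\le1$, Lemma 1 with $r=1/4$ gives $\nu_\mu(I)\le9$. By (5), the curve $\varphi_\mu$ has length at most 19 on $I$. So $\mathcal O(1/\delta)$ weights cut it into arcs of length at most $\delta$, and this property survives the insertion of further weights. The union over all rounds gives $N_1=\mathcal O(K/\delta)$.

Next, let $\omega\in I$ with $M(\omega)<\infty$, and let $n\mu\le1$. Put $m=48+M(\omega)$ and $r=\sqrt{3n\mu/m}\le1/4$. By (6), we have $2\sqrt{\mu\rho_\mu(\omega)}\le4\sqrt{3n\mu m}$, that is,

$$\rho_\mu(\omega)\le12n(48+M(\omega)).$$

Thus $1+24n(48+M)$ bounds $\|\varphi'_{\mu_k}\|_2$ for all $k$. Cutting $I$ into pieces on which this function has integral at most $\delta$ takes $\mathcal O(n(1+H)/\delta)$ weights.

Finally, let $H=0$ and let the steps be short. Only $\mathcal O(\sqrt n\ln(1/\delta))$ levels have $n\mu_k>(\delta/16)^2$, and we treat them as in the first part. For $n\mu\le(\delta/16)^2$, Lemma 1 with $r=\sqrt{n\mu}$ gives $|y_\mu-y_0|\le\delta/8$ on $I$. Let $x,x'$ be the central points of weights $\omega,\omega'\in I$ with $|\omega-\omega'|\le\delta/4$. Then $|h(x)-h(x')|\le\delta/2$. Both points are $n\mu$-optimal for their own weights, so

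$$|f_\omega(x)-f_\omega(x')|\le n\mu+\delta^2/8 .$$

By (1), $\|f(x)-f(x')\|_2\le\delta$. Hence any grid of mesh at most $\delta/4$ serves all the remaining levels. □

### 4.2 Necessary Numbers of Weights

A fast part of the efficient curve is spread over a wide interval of weights in early rounds and over a narrow one in late rounds. Weights are needed at the scales in between. To count them, we adapt the stopping argument behind Stein's converse [10] of the inequality used above.

**Theorem 4** *Let $J_1,\dots,J_q\subseteq[1/3,2/3]$ be nonoverlapping intervals with $\nu_0(J_i)\ge32\delta$ and $\nu_0(J_i)|J_i|\ge8\varepsilon$. Then*

$$N_1\ge\frac1{64\,\delta\ln(900n/\sigma)}\sum_{i=1}^q\nu_0(J_i)\ln^+\frac{\nu_0(J_i)}{18|J_i|}.$$

**Proof:** Consider a run with $\Gamma=1$. The set $\mathcal W_K$ cuts $I$ into at most $|\mathcal W_K|$ cells. By (4) and the monotonicity of $y_{\mu_k}$, every cell $Z$ has $\nu_{\mu_k}(Z)\le2\delta$ for all $k$. Define $D:=2\delta/|Z|$ on $Z$, so that $\int_ID\le2\delta|\mathcal W_K|$. With $\Lambda:=41n/\sigma$ and $t>0$, put

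$$\Psi_t:=\begin{cases}\min\{D,\Lambda t\}&\text{where }D>t/8,\\0&\text{elsewhere.}\end{cases}$$

Fix $t\ge18$ and an index $i$ with $\nu_0(J_i)>t|J_i|$. Let $c$ be the midpoint of $J_i$, and let $r$ be the largest number with $\nu_0([c-r,c+r])\ge2rt$. Then $|J_i|/2\le r\le1/36$. Put $m_i:=2rt$ and $B_i(a):=[c-ar,c+ar]$. We have $B_i(3)\subseteq I$. By continuity and the maximality of $r$,

$$\nu_0(B_i(1))=m_i\ge\nu_0(J_i),\qquad \nu_0(B_i(a))\le am_i\quad(a\ge1). \tag{8}$$

Since $\varepsilon\le m_ir/4\le1$, some level $\mu=\mu_k$ satisfies $\sigma m_ir/4\le n\mu\le m_ir/4$. Lemma 1 at the weights $c\pm2r$ gives

$$\nu_\mu(B_i(2))\ge m_i-2n\mu/r\ge m_i/2 .$$

On $B_i(2)$, inequalities (6) and (8) give $2\sqrt{\mu\rho_\mu}\le\frac92m_i$, and therefore

$$\rho_\mu\le\frac{81\,nm_i}{4\sigma r}\le\Lambda t .$$

At most two cells overlap $B_i(2)$ without lying in it. They contribute at most $4\delta\le m_i/8$ to $\nu_\mu(B_i(2))$. The cells inside with $D\le t/8$ contribute at most $4r\cdot t/8=m_i/4$. Each remaining cell $Z$ inside contributes at most $\int_Z\Psi_t$. Hence

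$$\int_{B_i(2)}\Psi_t\ge m_i/8 .$$

Apply the covering rule to the intervals $B_i(2)$ obtained for this $t$. They cover the corresponding $J_i$, and $\nu_0(B_i(2))\le2m_i$. We obtain

$$\sum_{i:\ \nu_0(J_i)>t|J_i|}\nu_0(J_i)\le32\int_I\Psi_t .$$

Integrate with respect to $dt/t$ over $t\ge18$. The left side becomes the sum in the theorem. On the right, we have pointwise

$$\int_0^\infty\Psi_t\,\frac{dt}t=D\,(1+\ln(8\Lambda))\le D\ln(900n/\sigma).$$

The claim follows from $\int_ID\le2\delta|\mathcal W_K|$. □

**Corollary 5** *For every problem satisfying Assumptions 1–3 and every fixed $\sigma$,*

$$\liminf_{\delta\to0,\ K\to\infty}\delta N_1\ge\frac{H([1/3,2/3])-3}{64\ln(900n/\sigma)} .$$

**Proof:** Divide $[1/3,2/3]$ into equal intervals. Those of positive mass satisfy the hypotheses of Theorem 4 once $\delta$ and $\varepsilon$ are small. Now refine the partition. By Lebesgue's differentiation theorem and Fatou's lemma, the lower limit of the sums is at least $\int_{1/3}^{2/3}\rho_0\ln^+(\rho_0/18)$. This is at least $H([1/3,2/3])-\ln18$. □

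**Remark 2** The dependence on $n$ in Corollary 5 is of the right order. For $n\ge6$, take $x=(y,1-y,1,\dots,1)$, $f_2=y/2+y^2/(2n)$, and $f_1=f_2-y$. Then $\rho_0=n$ on $J=[1/2,1/2+1/n]$, so $H([1/3,2/3])=\ln n$. Central points satisfy

$$\omega=\frac12+\frac yn-\frac\mu y+\frac\mu{1-y}.$$

For $n\mu\le1$, differentiation gives $\rho_\mu(\omega)\le\min\{n,\ n^{-1}\operatorname{dist}(\omega,J)^{-2}\}$. This bound has integral at most 5, so $N_1=\mathcal O(1/\delta)$ by (5).

## 5 New Weights in Every Round

We now show that the bound $\mathcal O(K/\delta)$ is attained. Consider the problem

$$x_1=y,\quad x_2=1-y,\quad x_3=\dots=x_n=y+\sqrt n,\qquad f_2=\tfrac12y+\tfrac12\mu_Ky^2,\quad f_1=f_2-y. \tag{9}$$

Here $h=y$, and Assumptions 1–3 hold. Adding $\|Ax-b\|_2^2$ to both objectives makes $Q_1$ and $Q_2$ positive definite without changing values or gradients on $G$.

**Theorem 6** *Let $\sqrt n\ge32\Gamma$, $\delta\le1/10$, and $\sigma\le1-1/(8\sqrt n)$. Then problem (9) has*

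$$N_\Gamma\ge\frac K{1028\,\Gamma\delta}.$$

**Proof:** Take a point for the weight $\omega$ that is admissible for $\mu=\mu_k$, and put $T=s_3+\dots+s_n$. By (2),

$$\tfrac12-\omega+\mu_Ky=s_1-s_2+T .$$

Since $T=(x^Ts-x_1s_1-x_2s_2)/(y+\sqrt n)$, condition (3) gives $|T-\sqrt n\mu|\le3\Gamma\mu$.

If $y\ge1/4$, then $s_1\le4\Gamma\mu$, so $\frac12-\omega\le(\sqrt n+7\Gamma)/n<\frac14$. If $y\le3/4$, then $s_2\le4\Gamma\mu$, so $\omega-\frac12\le5\Gamma/n<\frac14$. Thus the smallest weight has $y<1/4$, and the largest has $y>3/4$.

By the counting rule, at least $1/(4\delta)$ weights of $\mathcal W_k$ have $y\in[1/4,3/4]$. Each of them satisfies

$$\left|\tfrac12-\omega-\sqrt n\,\mu_k\right|\le8\Gamma\mu_k. \tag{10}$$

If one weight satisfies (10) in rounds $k$ and $k+i$ with $i\ge1$, then

$$\exp\left(-\frac{i}{8\sqrt n}\right)\ge\sigma^i>1-\frac{16\Gamma}{\sqrt n}\ge\exp\left(-\frac{32\Gamma}{\sqrt n}\right),$$

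so $i<256\Gamma$. Each weight is therefore counted in at most $257\Gamma$ rounds. □

## 6 A Parabolic Efficient Set

### 6.1 The Basic Idea

The efficient curve of (9) is almost straight, which makes it awkward for weighted sums in any case. We now obtain the same effect with $H=0$.

The map $z\mapsto|z|-2^{-i}$ folds a parabola onto a smaller piece of itself. Repeating it describes the parabola at many scales by few inequalities (cmp. [2, 13]). We add a variable $u$ that can be taken to be zero at efficient points. Its sign constraint is repeated so often that, at the iterates, $u$ is about the square root of the gap. Further inequalities switch off all folds finer than $u$.

The iterates then see a polygon. Each of its edges is traversed within an interval of weights about $n$ times shorter than the edge. A small tilt makes these intervals move from round to round, as in (10).

### 6.2 The Problem

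Throughout this section, $n\ge n_0(\Gamma)$ is sufficiently large, and constants in $\mathcal O(\cdot)$ depend only on $\Gamma$. Put $\eta:=1/\sqrt n$ and $L:=\lfloor\sqrt n/4\rfloor$. For variables $y,u,a_1,\dots,a_L$, abbreviate $z_0:=y$ and $z_i:=a_i-2^{-i}$. The problem is

$$\begin{gathered}
f_2=\sum_{i=1}^{L-1}2^{-i}a_i+\tfrac12a_L^2,\qquad f_1=f_2-y,\\
a_i\ge z_{i-1},\qquad a_i\ge-z_{i-1},\qquad a_i\ge u+\eta z_{i-1}\qquad(i=1,\dots,L),\\
u\ge0\qquad(n-3L\text{ copies}).
\end{gathered} \tag{11}$$

For each $i$, we call the first two inequalities *folds* and the third a *cut*. Let $x\in\mathbb R^n$ be the vector of all slacks. It is an injective affine function of $(y,u,a)$, so (11) has the form of Section 2.1, with $Q_1=Q_2$ and $h=y$.

Since $a_i^2-z_i^2=2^{1-i}a_i-4^{-i}$, we have

$$f_\omega=\tfrac12(y-\omega)^2+\tfrac12\sum_{i=1}^L(a_i^2-z_{i-1}^2)+\text{const}(\omega). \tag{12}$$

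On $G$, each term of the sum is nonnegative. All of them vanish for $a_i=|z_{i-1}|$ and $u=0$, which is feasible. Hence $y_0(\omega)=\omega$ and $H=0$, and the efficient set is a translate of

$$\{(\tfrac12(1-\omega)^2,\ \tfrac12\omega^2)\mid0\le\omega\le1\}.$$

By (12), the sublevel sets of $f_\omega$ on $G$ are compact. As $G$ contains a positive vector, central points exist, and Assumptions 1–3 hold.

### 6.3 Locating the Weights

For $4\le j\le L-2$, put

$$\ell:=2^{-j},\qquad\kappa:=\sum_{i=j+2}^{L-1}2^{-i}\in[0,\ell/2],\qquad g_j(\theta):=\frac\ell2\big((1+\theta)\ell+\kappa\big).$$

For $\theta\in[1/4,3/4]$, we have $\frac58\ell^2\le g_j(\theta)\le\frac98\ell^2$.

**Lemma 7** *Let $y^*\in\,]0,1[$ be an odd multiple of $2\ell$. There is a sign $\chi=\chi(y^*)$ with the following property. Let $\theta\in[1/4,3/4]$ and $n\mu=g_j(\theta)$. If a point for the weight $\omega$ is admissible for $\mu$ and has $|y-y^*|\le\ell/4$, then*

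$$\omega=y^*+\tfrac12\chi(1+\theta)\eta\ell+\mathcal O(\eta^2\ell).$$

**Proof:** We first locate the point by comparing objective values. We then read off $\omega$ from (2).

*Step 1: The coarse folds.* Put $\bar z_0=y^*$, $\bar a_i=|\bar z_{i-1}|$, and $\bar z_i=\bar a_i-2^{-i}$. Let $Y_1=\{0\}$, and for $i\ge2$ let $Y_i$ be the set of odd multiples of $2^{1-i}$. By induction, $\bar a_i=\operatorname{dist}(y^*,Y_i)$. Thus $\bar z_{j-1}=0$, and $\bar a_i\ge2\ell$ for $i<j$.

For $i<i'$, we have $\bar a_i+\bar a_{i'}\ge\operatorname{dist}(Y_i,Y_{i'})=2^{1-i'}$. So if both numbers are less than $2^m\ell$, then $i'>j-m$. Consequently, at most $m$ indices $i<j$ have $\bar a_i<2^m\ell$, and

$$\sum_{i<j}\frac1{\bar a_i}\le\sum_{m\ge2}\frac m{2^{m-1}\ell}=\frac3\ell. \tag{13}$$

For $i<j$, let $\chi_i$ be the sign of $\bar z_{i-1}$, and put $q_i:=a_i-\chi_iz_{i-1}$. This is the slack of a fold. Define $\chi:=\chi_1\cdots\chi_{j-1}$. We have

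$$\bar a_iq_i=\bar a_ia_i-\bar z_{i-1}z_{i-1},\qquad \bar a_ia_i-\bar z_iz_i=2^{-i}(a_i+\bar z_i).$$

Summing and using $\bar z_{j-1}=0$ gives the identity

$$\sum_{i<j}2^{-i}a_i=y^*y+\sum_{i<j}\bar a_iq_i+\text{const}. \tag{14}$$

*Step 2: The position of the point.* Let $\mathcal F$ be the set of the $3L$ components of $x$ that belong to folds and cuts, and put $\tau:=\sum_{p\notin\mathcal F}x_ps_p$. We have $\mu=\mathcal O(\eta^2\ell^2)$. By (3),

$$\sum_{p\in\mathcal F}x_ps_p=\mathcal O(\eta\ell^2),\qquad\tau=n\mu+\mathcal O(\eta\ell^2).$$

Hence $\tau=g_j(\theta')$ for some $\theta'=\theta+\mathcal O(\eta)$, and $\theta'\in[1/5,4/5]$.

Keep $\tau$ fixed, and consider the convex function $\Phi:=f_\omega-\tau\ln u$. By (2),

$$\nabla\Phi(x)^Td=\sum_{p\in\mathcal F}s_pd_p\qquad(d\in\ker A). \tag{15}$$

Convexity now shows that every $x'\in G$ with $u'>0$ satisfies

$$\Phi(x)\le\Phi(x')+\sum_{p\in\mathcal F}x_ps_p=\Phi(x')+\mathcal O(\eta\ell^2). \tag{16}$$

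Put $v:=u/(1+\eta)$. On $G$, we have $a_i\ge u-\eta a_i$, so $a_i\ge v$ for all $i$. By (14), for fixed $y$ we can write $\Phi=R+\psi(v)+\text{const}$, where

$$\begin{aligned}
R:={}&\sum_{i<j}\bar a_iq_i+\frac\ell2\Big[(1+\theta')(a_j-v)+\theta'(a_{j+1}-v)+(1-\theta')(a_j+a_{j+1}-\ell)\Big]\\
&+\sum_{i=j+2}^{L-1}2^{-i}(a_i-v)+\tfrac12(a_L^2-v^2),\\
\psi(v):={}&\left(\tfrac12\ell+\theta'\ell+\kappa\right)v+\tfrac12v^2-\tau\ln v .
\end{aligned}$$

Every term of $R$ is nonnegative on $G$; note that $a_j+a_{j+1}-\ell=a_{j+1}+z_j$. Since $\tau=g_j(\theta')$, the convex function $\psi$ is minimal at $\ell/2$.

Choose $x'$ with the same $y$, with $q_i'=0$ for $i<j$, with $a_i'=\ell/2$ for $i\ge j$, and with $u'=(1-\eta)\ell/2$. For $i<j$, we have $|z_i'-\bar z_i|=|y-y^*|\le\ell/4$. For $i\ge j$, we have $|z_i'|\le\ell/2$. It follows that $a_i'\ge\max\{|z_{i-1}'|,\ell/2\}$ for all $i$, so $x'\in G$.

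At $x'$, we have $v'=\ell/2+\mathcal O(\eta\ell)$, and both $R$ and $\psi-\min\psi$ are $\mathcal O(\eta\ell^2)$. By (16), $R=\mathcal O(\eta\ell^2)$ also at $x$. Looking at its terms separately, we obtain

$$\sum_{i<j}q_i=\mathcal O(\eta\ell),\qquad a_j,\ a_{j+1},\ a_L,\ v,\ u=\tfrac12\ell+\mathcal O(\eta\ell). \tag{17}$$

Since $z_i-\bar z_i=q_i+\chi_i(z_{i-1}-\bar z_{i-1})$ for $1\le i<j$, we also have

$$|z_i-\bar z_i|\le\ell/3\qquad(0\le i<j). \tag{18}$$

*Step 3: The weight.* Let $d$ be the change of the slacks caused by

$$\Delta y=1,\quad\Delta a_i=\chi_1\cdots\chi_i\ \ (i<j),\quad\Delta a_j=\tfrac12\chi\eta,\quad\Delta u=\Delta a_i=-\tfrac12\chi\eta\ \ (i>j).$$

This leaves unchanged the slacks $q_i$, the slack of cut $j$, the slack $a_{j+1}+z_j$, and the slacks $a_i-z_{i-1}$ for $i\ge j+2$. We estimate the other terms on the right side of (15), using (17), (18), and $s_p\le\Gamma\mu/x_p$.

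- For $i<j$, the other fold and the cut have slack at least $\bar a_i/2$, and their slacks change by at most 2. By (13), their total contribution is $\mathcal O(\mu/\ell)$.
- The slacks $a_j\pm z_{j-1}$ are at least $\ell/7$ and change by at most 2. They contribute $\mathcal O(\mu/\ell)$.
- The slacks $a_{j+1}-z_j$ and $a_i+z_{i-1}$, $i\ge j+2$, are at least $\ell/3$ and change by $\eta$ in absolute value. They contribute $\mathcal O(L\eta\mu/\ell)=\mathcal O(\mu/\ell)$.
- The slacks of the cuts $i>j$ change by $\eta^2/2$ in absolute value. Applying (15) to the direction that changes only $u$ shows that the multipliers of all cuts sum to $\tau/u=\mathcal O(\ell)$. These cuts contribute $\mathcal O(\eta^2\ell)$.

Thus $\nabla\Phi(x)^Td=\mathcal O(\eta^2\ell)$. On the other hand, (14) gives

$$\nabla\Phi(x)^Td=y^*-\omega+\frac{\chi\eta}2\left(\ell-\frac\ell2-\kappa-a_L+\frac\tau u\right).$$

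By (17), $\tau/u=(1+\theta')\ell+\kappa+\mathcal O(\eta\ell)$. The bracket therefore equals $(1+\theta)\ell+\mathcal O(\eta\ell)$, and the claim follows. □

### 6.4 The Main Result

**Theorem 8** *For every $\Gamma\ge1$ there are $n_0$ and $c>0$ with the following property. Let $n\ge n_0$, $\delta\le1/160$, and $\varepsilon\le1/512$, and let the steps be short. Then problem (11), which has $H=0$, satisfies*

$$N_\Gamma\ge\frac c\delta\min\left\{n,\ \sqrt n\ln\frac1\delta,\ K\right\}.$$

*For every problem with $H=0$, the reverse inequality holds with an absolute constant in place of $c$.*

**Proof:** The last statement is contained in Theorem 3. For the first, consider the indices $j$ such that

$$4\le j\le L-2,\qquad\ell=2^{-j}\ge10\delta,\qquad\ell^2\ge2\varepsilon .$$

The index $j=4$ qualifies. The number $P$ of these indices satisfies

$$c_1\min\{\sqrt n,\ \ln(1/\delta),\ \ln(1/\varepsilon)\}\le P\le\sqrt n/4 \tag{19}$$

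with an absolute constant $c_1>0$. For each such $j$, there are $1/(8\ell)$ odd multiples $y^*$ of $2\ell$ in $I$, all at distance at least $2\ell$ from its endpoints. Let $E_j$ be the set of all numbers

$$\hat\omega=y^*+\tfrac12\chi(y^*)(1+\theta)\eta\ell,\qquad\theta\in[1/3,2/3].$$

It consists of $1/(8\ell)$ disjoint intervals of length $\eta\ell/6$, so $|E_j|=\eta/48$.

We first show that many weights lie close to each $\hat\omega\in E_j$. Since $\varepsilon\le g_j(\theta)\le1$, some round has $\sigma g_j(\theta)\le n\mu_k\le g_j(\theta)$. Thus $n\mu_k=g_j(\tilde\theta)$ with $|\tilde\theta-\theta|\le\eta$, and $\tilde\theta\in[1/4,3/4]$. By (2), (3), and (12), every iterate of this round satisfies

$$|y-\omega|\le\sqrt{2x^Ts}\le\tfrac32\ell\sqrt{1+\Gamma\eta}<\tfrac74\ell .$$

So the smallest weight has $y<y^*-\ell/4$, and the largest has $y>y^*+\ell/4$. By the counting rule, at least $\ell/(4\delta)$ weights have $|y-y^*|\le\ell/4$. By Lemma 7, they lie in the open interval $U$ with midpoint $\hat\omega$ and length $C_1\eta^2\ell$, where $C_1$ depends only on $\Gamma$. Hence

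$$|\mathcal W_K\cap U|\ge\frac{n|U|}{4C_1\delta}. \tag{20}$$

Next, we show that the sets $E_j$ overlap little. Let $j<j'$ and $\ell'=2^{-j'}$. A component of $E_j$ lies within $\eta\ell$ of a point $y^*$, which is a multiple of $4\ell'$. Each component of $E_{j'}$ lies within $\ell'$ of its own point $y^*\pm(4i-2)\ell'$, $i\ge1$. It can meet the given component of $E_j$ only if $(4i-3)\ell'\le\eta\ell$, which implies $i\le\eta\ell/\ell'$. Therefore

$$|E_j\cap E_{j'}|\le\frac1{8\ell}\cdot\frac{2\eta\ell}{\ell'}\cdot\frac{\eta\ell'}6=\frac{\eta^2}{24}.$$

Since $P\eta\le1/4$, the union $E$ of the sets $E_j$ has measure

$$|E|\ge\frac{P\eta}{48}-\frac{P^2\eta^2}{48}\ge\frac{P\eta}{64}.$$

Finitely many intervals $U$ cover the compact set $E$. The covering rule and (20) give

$$|\mathcal W_K|\ge\frac{n|E|}{8C_1\delta}\ge\frac{P\sqrt n}{512\,C_1\delta}.$$

The conclusion follows from (19) and $K\le1+8\sqrt n\ln(1/\varepsilon)$. □

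In particular, the factor $n$ in Theorem 3 cannot be reduced.

## 7 Complexity

### 7.1 The Total Work

Algorithm ER computes $\sum_k|\mathcal W_k|$ iterates. We compare this with following the central paths of a fixed grid separately through the same levels. The cost of reaching the first level is left out on both sides.

**Corollary 9** *Consider problem (11) with $n\ge n_0(\Gamma)$, $\delta\le1/160$, short steps, and $\varepsilon\le(\delta/16)^2$. On a uniform grid in $I$, a total of $\mathcal O(K/\delta)$ iterates, central in the last round, gives spacing $\delta$ at the end. Every run of Algorithm ER computes at least*

$$c\,\min\{n,\sqrt n\ln(1/\delta)\}\cdot K/\delta$$

*iterates, where $c>0$ depends only on $\Gamma$.*

**Proof:** The first claim was shown at the end of the proof of Theorem 3. Put $K'=\lceil(K+1)/2\rceil$. The first $K'$ rounds form a run with final gap at most $\sqrt\varepsilon\le1/512$, and $K'$ is at least a constant times $\sqrt n\ln(1/\delta)$. Theorem 8 bounds $|\mathcal W_{K'}|$ from below. All these weights are present in the rounds $K',\dots,K$, of which there are at least $K/2$. □

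### 7.2 One Refinement per Round

EffTree makes only one refinement pass per round, so it need not restore the spacing completely. For short steps and small $\delta$, a single pass does not avoid our bounds.

**Theorem 10** *Let $Q_1=Q_2$, let the steps be short, and let all iterates be central points. Start with a set $\mathcal W_1$ as in (S1). For $k\ge2$, form $\mathcal W_k$ by inserting the midpoint between any two neighbors in $\mathcal W_{k-1}$ whose images at level $\mu_k$ are more than $\delta$ apart. There is a $\delta_0>0$, depending on the problem and on $K$, such that (4) holds in every round if $\delta\le\delta_0$. The lower bounds of Theorems 4, 6, and 8 then hold for $|\mathcal W_K|$ under their respective hypotheses.*

**Proof:** The function $h$ is affine and not constant on $G$. By (7),

$$\rho_\mu=\max_{d\in\ker A}\left(2\nabla h^Td-d^T(Q_1+\mu X^{-2})d\right)>0 .$$

For $\dot x=\partial x/\partial\mu$, the vector $(Q_1+\mu X^{-2})\dot x-X^{-1}e$ is orthogonal to $\ker A$. Multiplying by $\dot x$ gives $\mu\|X^{-1}\dot x\|_2\le\sqrt n$. So, from one round to the next, each $\mu/x_i^2$ changes by a factor of at most

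$$\sigma^{-(1+2\sqrt n)}\le\exp(3/7)<1.6 .$$

Hence $\rho_{\mu_k}\le1.6\,\rho_{\mu_{k-1}}$.

The finitely many functions $\rho_{\mu_k}$ are positive and continuous on $[0,1]$. For small $\delta$, an interval $Z$ with $\nu_{\mu_k}(Z)\le3\delta$ is therefore so short that each half carries at most $0.6\,\nu_{\mu_k}(Z)$.

Suppose (4) holds in round $k-1$, and let $Z$ be the interval between two neighbors in $\mathcal W_{k-1}$. If $Z$ is not bisected, its endpoints satisfy (4) in round $k$. Otherwise $\nu_{\mu_k}(Z)\le1.6\sqrt2\,\delta$, and each half has mass at most $0.96\sqrt2\,\delta$. This proves (4) by induction. □

Both (9) and (11) have $Q_1=Q_2$.

**Remark 3** If a method may discard weights, the proofs of Theorems 4, 6, and 8 apply unchanged to $\bigcup_k\mathcal W_k$. They then bound the number of different scalar problems that must be created. Corollary 9 does use that weights are kept. A method that keeps the spacing with admissible iterates can thus escape its bound only by discarding or moving weights.
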